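# The price of memoryless stopping times in Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dynamic programming steps generated by stopping times in a finite Markov decision process with $N$ states. Fix a class of affordable steps that is closed under gluing, such as Gauss-Seidel steps or blocks of at most $b$ states. Suppose that, with discounting, about $\kappa$ steps are needed to halve the worst-case error when every state may have a stopping time of its own. We show that $O(\log N)$ transition memoryless stopping times, used in turn, need $O(\kappa\log^2N)$ steps, and that a factor $\log N$ cannot be avoided. For blocks enlarged by a fixed factor $1+\varepsilon$, such stopping times can be found in randomized polynomial time. For Gauss-Seidel steps they cannot, under a standard complexity assumption. We derive an iteration bound for Van der Wal's average reward algorithm when there is a renewal state at which all steps stop. For irreducible uncontrolled chains we show that varying the stopping time can square the long-run speed-up, and up to a constant can do no more.

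## 1. Introduction and notations

This paper is about the choice of the stopping time in stopping time-based algorithms for Markov decision processes (MDP). Wessels [16] introduced these algorithms for total rewards, and Van der Wal [15] gave a policy iteration algorithm for average rewards. The algorithm of [15] converges for every finite transition memoryless stopping time. That leaves open which stopping time to take, and how much speed is lost by the restriction to memoryless ones.

For the first question there are ordering and partitioning heuristics, see Greenberg and Vanderbei [7] and Wingate and Seppi [17]. Closest to our subject is the work of Andersen, Gleich and Mirrokni [2]. They observe that overlapping blocks can retain a random walk much longer than disjoint ones, and they construct such blocks heuristically. Here we obtain guarantees that hold for every transition law, with control, and for all rewards at once.

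The MDP has state space $S=\{1,\dots,N\}$, $N\ge2$, a finite action space $A$, rewards $r(i,a)$ and transition probabilities $p(j|i,a)$. We write $X_n$ and $A_n$ for the state and action at time $n$, and $\mathbb E_{i,\pi}$ for the expectation from state $i$ under a strategy $\pi$. A policy is a stationary strategy. Logarithms are natural.

A *stopping set* $T\subset S^2$ defines the transition memoryless stopping time
$$\tau_T:=\min\{n\ge1\mid (X_{n-1},X_n)\in T\}\le\infty .$$
The work in one step is governed by the *continuation graph* $S^2\setminus T$, so we fix a nonempty class $\mathcal T$ of stopping sets that we can afford. Given a partition $S_1,\dots,S_m$ of $S$ and stopping sets $T_1,\dots,T_m$, the *glued* set is the one with continuation graph $\bigcup_l(S_l^2\setminus T_l)$. We assume throughout that $\mathcal T$ is closed under gluing. The two main examples are:

- The class $\mathcal G$, where the continuation graph has no cycles other than loops. These are the steps of Gauss-Seidel type, which can be performed componentwise [remarks (ii) and (iv) in [15]].
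- The class $\mathcal B_b$, where every weakly connected component of the continuation graph has at most $b$ states. A step then splits into independent problems on disjoint blocks.

A class remains closed if we require its members to contain a given set $T_0$.

Without memorylessness, each initial state could be given the member of $\mathcal T$ that suits it best. One step may then require $N$ overlapping problems to be solved. In section 2 we define a number $\kappa$ which equals, within a factor 2, the least number of such steps that halves the worst-case error in the discounted MDP. Roughly, our main result is this.

> There are $O(\log N)$ sets in $\mathcal T$, independent of the rewards, which used in turn halve the error in $O(\kappa\log^2N)$ steps.

Sections 3 to 5 give the construction and the proof. In section 6 we bound the number of iterations of the algorithm of [15] in the presence of a renewal state. Section 7 shows that the construction can be made polynomial for slightly enlarged blocks, and that for $\mathcal G$ this would give quasi-polynomial algorithms for NP. In section 8 we determine, for uncontrolled chains, what is lost by using a single stopping set, and we deduce that a factor $\log N$ in the main result is necessary.

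Cutting a cover into disjoint cells by random priorities is an idea from graph decomposition, see Linial and Saks [11] and Miller, Peng and Xu [13]. Related covers are due to Awerbuch and Peleg [4] and, for directed graphs, to Haeupler, Jiang and Saranurak [8]. Those results concern paths that are short in a given metric. Here no metric is given, and the time spent in a set may be far larger than its radius. The role of distance will be played by value functions.

## 2. Motivation: a stopping time for every state

Fix a discount factor $0<\beta<1$ and put $\beta^\infty=0$. The step belonging to $T$ is
$$(U_Tv)(i):=\max_\pi\mathbb E_{i,\pi}\Big[\sum_{n<\tau_T}\beta^nr(X_n,A_n)+\beta^{\tau_T}v(X_{\tau_T})\Big].$$
A *local rule* assigns to each $i$ a set $T(i)\in\mathcal T$ and replaces $v(i)$ by $(U_{T(i)}v)(i)$. It is memoryless if $T(i)$ does not depend on $i$.

A sequence of local rules defines times $0=\sigma_0,\sigma_1,\dots$, where $\sigma_k$ is the first time after $\sigma_{k-1}$ at which a transition in $T_k(X_{\sigma_{k-1}})$ is completed. The product of the first $k$ operators [the $k$-th being applied first] is the step belonging to $\sigma_k$. So it multiplies the maximum norm distance to the optimal value by at most
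$$\rho_k:=\sup_{i,\pi}\mathbb E_{i,\pi}\beta^{\sigma_k},$$
with equality for $r=0$, $v=1$. We say that $k$ steps *halve the error* if $\rho_k\le\frac12$. The *cost* of the sequence is
$$C:=\sup_{i,\pi}\mathbb E_{i,\pi}\sum_{k\ge0}\beta^{\sigma_k}.$$
The standard step, $T=S^2$, has cost $(1-\beta)^{-1}$. Since $\beta^{\sigma_k}$ decreases, we have $\rho_k\le C/(k+1)$. Conversely, if $k$ steps halve the error, their periodic repetition has cost at most $2k$.

The right-hand side of
$$W(i)=1+\min_{T\in\mathcal T}\max_\pi\mathbb E_{i,\pi}\,\beta^{\tau_T}W(X_{\tau_T})\tag{2.1}$$
is a monotone contraction in $W$. Let $W$ be the solution and $\kappa:=\max_iW(i)$.

**Lemma 2.1.** The least cost of a sequence of local rules is $\kappa$. The least number of local rules that halve the error lies between $\kappa/2$ and $2\kappa$.

**Proof.** Take any sequence. By concatenating maximizing strategies and using induction on $n$, we see that $\sup_\pi\mathbb E_{i,\pi}\sum_{k<n}\beta^{\sigma_k}$ is at least the $n$-th iterate of (2.1) started from $0$. These iterates tend to $W$. Repeating a rule that attains the minimum in (2.1) gives cost $\kappa$. The second statement follows from the two relations between $C$ and $\rho_k$. □

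As an example, take the symmetric random walk on a long circle and $\mathcal T=\mathcal B_b$ (cf. [2]). With a fixed partition into arcs, a step lasts only $b$ time units on average, because each step starts next to a boundary. With an arc centred at the initial state it lasts about $b^2/4$. The same is achieved by alternating between two partitions shifted by $b/2$. We now look for a substitute for this shift in an arbitrary MDP.

## 3. The glued stopping sets

A function $V\ge0$ is *excessive* if $V(i)\ge\beta\sum_jp(j|i,a)V(j)$ for all $i,a$.

A *certificate* is a family of sets $T_s\in\mathcal T$ and functions $V_s\ge0$, $s\in S$, such that, with $V:=\min_sV_s$,
$$V_s\le V+1\tag{3.1}$$
and, for all $s,i,a$,
$$V_s(i)\ge\beta\sum_{j:(i,j)\notin T_s}p(j|i,a)V_s(j)+\beta\sum_{j:(i,j)\in T_s}p(j|i,a)\,(V(j)+1).\tag{3.2}$$
Its *height* is $\bar\kappa:=1+\max_iV(i)$. By (3.1) and (3.2) each $V_s$ is excessive, and hence so are $V$ and $V+1$.

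**Lemma 3.1.** There is a certificate of height $\kappa$ with $V_s(s)=V(s)$ for all $s$.

**Proof.** Let $T_s$ attain the minimum in (2.1) in state $s$, and put
$$V_s(i):=\max_\pi\mathbb E_{i,\pi}\beta^{\tau_{T_s}}W(X_{\tau_{T_s}}).$$
Then $V=W-1$ and $V_s(s)=V(s)$. The optimality equation for $V_s$ gives (3.2). Taking $s=i$ in (3.2) shows that $V$ is excessive. So $W$ is excessive, and optional stopping gives $V_s\le W$. □

In the rest of this section, and in sections 4 and 5, a certificate of height $\bar\kappa$ is fixed. Let $\eta:=27\log(8N)$. For a vector $\alpha$ of positive weights define
$$m_s(i):=\alpha_se^{-\eta V_s(i)},\qquad Z(i):=\sum_sm_s(i).$$
The *leader* $\ell(i)$ of state $i$ is the least $s$ that maximizes $m_s(i)$.

> Partition $S$ according to the leaders, and glue, using $T_s$ on the states with leader $s$. Call the result $T(\alpha)$.

Then $T(\alpha)\in\mathcal T$. We write $\tau_\alpha$ for its stopping time. The weights will be drawn as $\alpha_s=\xi_s^{-13}$, where the $\xi_s$ are independent exponential variables with mean 1. Let $\nu$ be the law of $\alpha$.

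## 4. Some preliminary results

Call $\alpha$ *good at* $i$ if
$$m_{\ell(i)}(i)\ge\tfrac34Z(i)\qquad\text{and}\qquad\max_s\alpha_s\le\tfrac12e^\eta\min_s\alpha_s .$$

**Lemma 4.1.** For every $i$ we have $\nu\{\alpha\text{ is good at }i\}\ge\frac12$.

**Proof.** Except with probability $N(\frac1{8N}+e^{-8N})\le\frac14$, all $\xi_s$ lie in $[\frac1{8N},8N]$. Then all ratios of weights are at most $(8N)^{26}\le\frac12e^\eta$.

Let $\lambda_s$ be proportional to $e^{-\eta V_s(i)/13}$, with sum 1. The variables $t_s:=\xi_s/\lambda_s$ are exponential with rates $\lambda_s$, and $m_s(i)$ is proportional to $t_s^{-13}$. So the leader has the smallest $t_s$. This minimum $t$ has mean 1. Given the leader and $t$, each other $t_s-t$ is exponential with rate $\lambda_s$. Hence the conditional mean of $(t/t_s)^{13}$ is at most
$$\lambda_s\int_0^\infty\Big(\frac t{t+x}\Big)^{13}dx=\frac{\lambda_st}{12}.$$
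Therefore $\sum_{s\ne\ell(i)}m_s(i)/m_{\ell(i)}(i)$ has mean at most $\frac1{12}$, and exceeds $\frac13$ with probability at most $\frac14$. □

We now introduce the potential
$$\Phi_\alpha(i):=\log\sum_s\alpha_s-\log Z(i).$$
It is a soft minimum of the kind familiar from exponential weighting. Since $0\le V_s\le\bar\kappa$, we have $0\le\Phi_\alpha\le\eta\bar\kappa$. The next lemma says that a stop after a good start uses up a fixed amount of potential, whatever the strategy.

**Lemma 4.2.**

(i) $\Phi_\alpha$ is excessive.

(ii) If $\alpha$ is good at $i$, then for every strategy $\pi$ and every stopping time $\theta$
$$\Phi_\alpha(i)-\mathbb E_{i,\pi}\beta^\theta\Phi_\alpha(X_\theta)\ \ge\ \tfrac18\,\mathbb E_{i,\pi}\big[\beta^\theta\,1\{\tau_\alpha\le\theta\}\big].$$

**Proof.** Let $\zeta$ be an independent time with $\mathbb P(\zeta>n)=\beta^n$. Let $\hat X_n$ be $X_n$ for $n<\zeta$, and an extra state $\partial$ from time $\zeta$ on. Put $V_s(\partial)=0$, so that $\Phi_\alpha(\partial)=0$.

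Suppose that $n$ is a finite stopping time of the killed process, and that $Y_s$, $s\in S$, are bounded random variables with
$$Y_s\ge V_s(\hat X_n),\qquad\mathbb EY_s\le V_s(i).\tag{4.1}$$
Put $q_s:=m_s(i)/Z(i)$ and $u_s:=\alpha_se^{-\eta Y_s}/Z(\hat X_n)$. Then $\sum q_s=1$, $\sum u_s\le1$, and
$$\sum_sq_s\log\frac{q_s}{u_s}=\eta\sum_sq_s\,(Y_s-V_s(i))+\Phi_\alpha(i)-\Phi_\alpha(\hat X_n).$$
By Pinsker's inequality [give the missing mass of $u$ to an extra point] the left side is at least $2(q_\ell-u_\ell)^2$, where $\ell:=\ell(i)$. Taking expectations, we get
$$\Phi_\alpha(i)-\mathbb E\Phi_\alpha(\hat X_n)\ge2\,\mathbb E(q_\ell-u_\ell)^2.\tag{4.2}$$

(i): Take $n=1$ and $Y_s=V_s(\hat X_1)$.

(ii): Take $n=\min(\tau_\alpha,\theta,\zeta)$. Let $Y_s=V_s(\hat X_n)$, with one exception: $Y_\ell=V(X_n)+1$ if $1\le n<\zeta$ and $(X_{n-1},X_n)\in T_\ell$. From state $i$ we have $\tau_\alpha\le\tau_{T_\ell}$. So (4.1) follows from (3.1), (3.2) and optional stopping.

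Consider the event $\{\tau_\alpha\le\theta,\ \tau_\alpha<\zeta\}$, on which $n=\tau_\alpha$. If the last transition lies in $T_\ell$, then
$$u_\ell\le\frac{\max_s\alpha_s\;e^{-\eta(V(X_n)+1)}}{\min_s\alpha_s\;e^{-\eta V(X_n)}}\le\tfrac12 .$$
If it does not, then $\ell$ is not the leader of $X_n$, and again $u_\ell=m_\ell(X_n)/Z(X_n)\le\frac12$. Since $q_\ell\ge\frac34$, the right side of (4.2) is at least $\frac18$ times the probability of this event. That probability is $\mathbb E[\beta^{\tau_\alpha}1\{\tau_\alpha\le\theta\}]\ge\mathbb E[\beta^\theta1\{\tau_\alpha\le\theta\}]$. Finally, $\mathbb E\Phi_\alpha(\hat X_n)\ge\mathbb E\beta^\theta\Phi_\alpha(X_\theta)$ by (i). □

## 5. Gluing loses only logarithmic factors

Let $R:=\lceil8\log(2N)\rceil$. By lemma 3.1 we may take $\bar\kappa=\kappa$ in both theorems of this section.

**Theorem 5.1.** Draw $\alpha^1,\dots,\alpha^R$ independently from $\nu$. With probability at least $\frac12$, the sets $T(\alpha^1),\dots,T(\alpha^R)$, used cyclically in any order, have cost at most
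$$33R\eta\bar\kappa=O(\bar\kappa\log^2N).$$
In particular they halve the error in $O(\bar\kappa\log^2N)$ steps.

**Proof.** By lemma 4.1 and Hoeffding's inequality, the probability that fewer than $R/4$ of the vectors are good at a given state is at most $e^{-R/8}\le1/(2N)$. So with probability at least $\frac12$ every state has at least $R/4$ good vectors. Assume this, and let $\Phi$ be the average of the $R$ potentials.

By time $\sigma_R$ a transition from each of the $R$ sets has occurred, so $\tau_{\alpha^l}\le\sigma_R$ for all $l$. Apply lemma 4.2(ii) to the vectors that are good at $i$, and lemma 4.2(i) to the others. With $\theta=\sigma_R$ this gives
$$\Phi(i)-\mathbb E_{i,\pi}\beta^\theta\Phi(X_\theta)\ge\tfrac1{32}\,\mathbb E_{i,\pi}\beta^\theta\qquad\text{for all }i,\pi.\tag{5.1}$$
Use (5.1) conditionally at the times $\sigma_0,\sigma_R,\sigma_{2R},\dots$ and add. We obtain
$$\sum_{m\ge1}\mathbb E_{i,\pi}\beta^{\sigma_{mR}}\le32\,\Phi(i)\le32\eta\bar\kappa .$$
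So the cost is at most $R(1+32\eta\bar\kappa)$. □

In theorem 5.1 the strategy may be adapted to the stopping sets. Against a strategy that is fixed in advance we can save one logarithm.

**Theorem 5.2.** For every step draw a new $\alpha$ from $\nu$, independently of everything else, and use $T(\alpha)$. Then for every $i$ and every strategy $\pi$ that does not depend on the draws,
$$\mathbb E_{i,\pi}\sum_{k\ge0}\beta^{\sigma_k}\le132\,\eta\bar\kappa=O(\bar\kappa\log N),$$
where the expectation includes the draws.

**Proof.** For a given path, $\tau_\alpha$ is a function of $\alpha$. Define the stopping time
$$\theta:=\min\{n\mid\nu\{\alpha:\tau_\alpha\le n\}\ge\tfrac34\},$$
which depends on the path only. If $\theta<\infty$, then by lemma 4.1 the vectors that are good at $X_0$ and have $\tau_\alpha\le\theta$ form a set of measure at least $\frac14$. Integrating lemma 4.2 therefore gives (5.1) for $\Phi:=\int\Phi_\alpha\,d\nu$. So the successive repetitions $0=\theta_0,\theta_1,\dots$ of $\theta$ satisfy $\sum_m\mathbb E\beta^{\theta_m}\le1+32\eta\bar\kappa$.

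Now fix the path, which is independent of the draws, and let $\theta_m<\infty$. With probability at least $\frac14$, a new set $T(\alpha)$ contains none of the transitions completed strictly between $\theta_m$ and $\theta_{m+1}$. If such a set is drawn at a time $\sigma_k\in[\theta_m,\theta_{m+1})$, then $\sigma_{k+1}\ge\theta_{m+1}$. So the expected number of $\sigma_k$ in this interval is at most 4. Hence $\mathbb E\sum_k\beta^{\sigma_k}\le4\sum_m\mathbb E\beta^{\theta_m}$. □

## 6. The number of policy improvement steps

We turn to the average reward criterion. Howard's algorithm can need exponentially many iterations (Fearnley [5]; for deterministic MDP, Zhong and Ye [19]). We make the following assumption.

> There are a state $z$ and a number $H\ge2$ such that $\theta_z:=\min\{n\ge1\mid X_n=z\}$ has mean at most $H$ for all initial states and strategies. Every $T\in\mathcal T$ contains $S\times\{z\}$.

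Let $M:=N|A|$. Under the first half of this assumption, Akian and Gaubert [1, corollary 15] bound the number of iterations of Howard's algorithm by $O((M-N)H\log H)$. We replace the factor $H$, up to logarithms, by $\kappa$, computed for $\beta:=1-1/H$. Note that $\kappa\le H$. The elimination of actions at the end of the proof is the argument of Ye [18] and Hansen, Miltersen and Zwick [9].

Every policy $f$ now has a constant gain $g_f$, and we normalize its bias by $v_f(z)=0$. The improvement step of [15] with stopping set $T$ reduces to solving
$$w(i)=\max_a\Big\{r(i,a)-g_f+\sum_{j:(i,j)\notin T}p(j|i,a)w(j)+\sum_{j:(i,j)\in T}p(j|i,a)v_f(j)\Big\}.\tag{6.1}$$
The new policy $h$ takes maximizing actions, keeping $f(i)$ where possible.

Let $(g^*,v^*)$, with $v^*(z)=0$, solve the optimality equation. Then
$$\delta(i,a):=g^*+v^*(i)-r(i,a)-\sum_jp(j|i,a)v^*(j)\ge0,$$
and there is a policy $f^*$ with $\delta(i,f^*(i))=0$ for all $i$. We measure the error of $f$ by
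$$\Delta_f:=g^*-g_f,\qquad D_f(i):=v^*(i)-v_f(i)+H\Delta_f .$$

**Lemma 6.1.**

(i) $\delta(i,f(i))\le D_f(i)\le H\max_j\delta(j,f(j))$.

(ii) $0\le\Delta_h\le\Delta_f$ and $D_h\le D_f$.

(iii) $D_h(i)\le\mathbb E_{i,f^*}[D_f(X_{\tau_T})-\Delta_f\,\tau_T]$.

**Proof.** Let $m_f(i):=\mathbb E_{i,f}\theta_z\le H$. Summing the definition of $\delta$ along the path up to $\theta_z$ gives
$$D_f(i)=\mathbb E_{i,f}\sum_{n<\theta_z}\delta(X_n,A_n)+\Delta_f\,(H-m_f(i)).$$
For $i=z$ this shows $0\le\Delta_f\le\max_j\delta(j,f(j))$, and (i) follows.

The number $w(i)$ is the maximum over $\pi$ of $\mathbb E_{i,\pi}[\sum_{n<\tau_T}(r(X_n,A_n)-g_f)+v_f(X_{\tau_T})]$. Substituting $f$ and $f^*$ gives
$$w\ge v_f,\qquad w(i)\ge v^*(i)+\mathbb E_{i,f^*}[\Delta_f\,\tau_T-(v^*-v_f)(X_{\tau_T})].\tag{6.2}$$
All transitions into $z$ lie in $T$. So (6.1), $v_f\le w$ and $v_f(z)=0$ yield
$$w(i)\le r(i,h(i))-g_f+\sum_{j\ne z}p(j|i,h(i))\,w(j).$$
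Iterating, we find $w\le v_h+(g_h-g_f)m_h$. In state $z$ this shows $g_h\ge g_f$. Hence $D_h\le v^*-w+H\Delta_f$, and (6.2) gives (ii) and (iii). □

**Theorem 6.2.** Under the assumption of this section, take a certificate of height $\bar\kappa$ for $\beta=1-1/H$. For all rewards and initial policies, the algorithm of [15] ends with a gain optimal policy after at most

- $1+O((M-N)\,\bar\kappa\log^2N\log H)$ steps, if it cycles through sets with the property of theorem 5.1;
- $1+O((M-N)\,\bar\kappa\log N\log H)$ steps in expectation, if it uses the random sets of theorem 5.2.

**Proof.** Let $C$ be the bound in the theorem concerned. Let $n$ be the least integer $\ge1024C$, in the cyclic case the least such multiple of $R$. Let $D_k$ and $\Delta_k$ be the errors after $k$ steps, in the random case their expectations. A new stopping set is independent of the current policy, so lemma 6.1(iii) carries over to the expectations. Iterating it and using (ii), we get
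$$D_n(i)\le\mathbb E_{i,f^*}[D_0(X_{\sigma_n})-\Delta_n\sigma_n].\tag{6.3}$$
Here $\sigma_n$ is generated by the stopping sets in reverse order, to which section 5 applies equally well.

Since $\beta^H\ge\frac14$, we have $\mathbb P(\sigma_n<4H)\le256\,C/n\le\frac14$. Also $\mathbb P(\theta_z>4H)\le\frac14$. So from every initial state
$$\mathbb E\sigma_n\ge3H,\qquad\mathbb P(\theta_z\le\sigma_n)\ge\tfrac12 .$$
Put $\bar D:=\max_iD_0(i)$. In state $z$, (6.3) gives $H\Delta_n\le\bar D-3H\Delta_n$. Hence $D_k(z)=H\Delta_k\le\bar D/4$ for all $k\ge n$.

Next iterate (iii) backwards from step $2n$ to step $n$, omitting the negative term and stopping as soon as $z$ is entered. The time $\theta_z$ is one of the $\sigma_k$, so
$$D_{2n}(i)\le\tfrac12\cdot\tfrac14\bar D+\tfrac12\bar D=\tfrac58\bar D .$$

Let $f$ be the current policy, and let $\delta(i,f(i))$ have its maximum $\delta_0>0$ at $i_0$. By (i), $\bar D\le H\delta_0$. After $O(n\log H)$ steps the [expected] error in $i_0$ is therefore below $\delta_0/2$. In the random case the actual error is then below $\delta_0$ with probability at least $\frac12$. Once it is, (i) and (ii) show that the action $f(i_0)$ is never again used in $i_0$.

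At most $M-N$ pairs $(i,a)$ have $\delta(i,a)>0$. A policy that uses none of them has $(g_f,v_f)=(g^*,v^*)$ and is reproduced by (6.1). □

## 7. Computing the stopping sets

For blocks, the minimization in (2.1) can be replaced by a linear program. In this section all data are rational.

**Lemma 7.1.** Let $\kappa$ belong to the class of sets in $\mathcal B_b$ that contain a given, possibly empty, set $T_0$. Let $\varepsilon>0$. In polynomial time one can compute a certificate of height at most $(1+1/\varepsilon)\kappa$ whose sets contain $T_0$ and have blocks of at most $(1+\varepsilon)b$ states.

**Proof.** Minimize $t$, in the variables $t$, $V(i)$ and $V_s(i)$, subject to
$$0\le V\le t-1,\qquad V\le V_s\le V+1,\qquad V_s(s)=V(s),\qquad\sum_i(V(i)+1-V_s(i))\le b,$$
and to (3.2) with every $T_s$ replaced by $T_0$.

We first show that $t=\kappa$ is feasible. Take the certificate of lemma 3.1, and let $B_s$ be the component of $s$ in the continuation graph of $T_s$. Raise $V_s$ to $V+1$ outside $B_s$. The sum is then at most $|B_s|\le b$. Outside $B_s$ the version of (3.2) with $T_0$ holds because $V+1$ is excessive. For $i\in B_s$, the terms with $(i,j)\notin T_s$ are unchanged, and the other values are still at most $V(j)+1$.

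Now take an optimal solution. It has $V=\min_sV_s$, so $V$ is excessive. Put $c:=1+1/\varepsilon$ and
$$B'_s:=\{i\mid V_s(i)<V(i)+1/c\},\qquad T'_s:=T_0\cup\big(S^2\setminus(B'_s)^2\big),\qquad V'_s:=\min(cV_s,\ cV+1).$$
Each state of $B'_s$ contributes more than $1/(1+\varepsilon)$ to the sum, so $|B'_s|\le(1+\varepsilon)b$. We have $\min_sV'_s=cV$, and (3.1) is clear. Outside $B'_s$, (3.2) holds because $cV+1$ is excessive. For $i\in B'_s$, multiply the constraint by $c$, and use $cV_s(j)\ge cV(j)+1$ for $j\notin B'_s$. The height is at most $1+c(\kappa-1)\le c\kappa$. □

**Theorem 7.2.** In the situation of lemma 7.1, a randomized polynomial time algorithm finds, with probability at least $\frac13$, $O(\log N)$ stopping sets that contain $T_0$, have blocks of at most $(1+\varepsilon)b$ states, and used in turn have cost $O((1+1/\varepsilon)\kappa\log^2N)$.

**Proof.** Combine lemma 7.1 and theorem 5.1. Only the leaders have to be computed. This takes at most $N^3$ comparisons between numbers $\log\alpha_s-\eta V_s(i)$. The $\log\alpha_s$ are independent with bounded density, so polynomially many digits decide all comparisons, except with probability at most $\frac16$. □

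For $\mathcal G$ the situation is different. We use the hardness of Label Cover, which follows from [3] and [14], in the regular form obtained from the formulas of [6]. [Equal degrees on the two sides are reached by duplicating vertices.]

> There is a $c>0$ with the following property. For every $t$, a Boolean formula of size $n$ can be turned in time $n^{O(t)}$ into a $d$-regular bipartite graph with edge set $E$, a label set for each side, and surjections $\psi_e$, $e\in E$, from left labels to right labels. A labelling satisfies $e$ if $\psi_e$ maps the label of its left end to that of its right end. If the formula is satisfiable, some labelling satisfies all edges. If not, none satisfies more than a fraction $\gamma=2^{-ct}$.

**Theorem 7.3.** Let $0<\varepsilon<1$. Suppose a polynomial time algorithm finds a sequence of sets in $\mathcal G$ that halves the error and is at most $2^{(\log N)^{1-\varepsilon}}$ times longer than the shortest one, even if only for MDP with one action. Then NP has quasi-polynomial time algorithms [randomized, if the given algorithm is].

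**Proof.** *The chain.* A *lane* $\lambda$ is a vertex together with a label. Let $\Lambda$ be the number of lanes and $w:=1200\,d\Lambda$. For each lane, and each of the $d$ edges $e$ at its vertex, there is a *track* of states $(\lambda,e,x)$ with positions $x=1,\dots,w$. The $d$ tracks of a lane are put in some order.

The tracks of an edge $e=(u,v)$ form a ring of sections, one section for each right label $y$. A section has two parallel branches. One is the track of $(v,y)$. The other consists of the tracks of $(u,y')$, $y'\in\psi_e^{-1}(y)$, in series. From each state the chain takes one of two steps, each with probability $\frac12$.

- A *forward* step leads to the next state of the branch. From the last state it leads to the first state of either branch of the next section, with equal probabilities.
- A *backward* step leads from position $x$ to position $x-1$ on the next track of the same lane. If there is no such state it leads to an exit.

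A source jumps uniformly to the $n_0$ track states that no backward step enters. These are the first track of each lane and position $w$ of the other tracks. The balance equations show that, from the source, each track state is visited $2/n_0$ times in expectation.

Put $q:=|E|/(n_0\sqrt d)$. Since $2|E|w/d\le n_0\le w^2$, we have $w^{-2}\le q\le1/256$. Take $G:=\lfloor1/(128q)\rfloor$ copies of this system, the exit of each being the source of the next. The last exit is absorbing. Let $\beta:=1-1/(16N)$.

Within one copy, cut the path into *stays* at the forward steps from position $w$. During a stay the lane is fixed, the position is a simple random walk, and there are at most $d$ backward steps. Call a stay *long* if it has at least $w/4$ steps. Whatever the past, this has probability at most $e^{-w/10}\le q$, by Hoeffding's inequality. Every stay but the first starts at position 1, and must be long to be followed by another. So from any state the expected number of stays in the copy is at most 3, and except with probability $2q$ none of them is long.

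*Satisfiable formulas.* Take a labelling that satisfies all edges. For $x=w/3$ and $x=2w/3$, let $Z_x$ be the set of states at position $x$ in its $2|E|/d$ lanes. Let $T^x$ consist of the forward steps from $Z_x$ and all pairs of probability zero. In each ring this cuts both branches of one section, so $T^x\in\mathcal G$.

If no stay is long, a path from the source can meet $Z_x$ only in its first stay, and only if that stay starts on a first track. A simple random walk makes its $d$-th backward step after mean time $2d$. By Doob's inequality it has then visited at most $1+2\sqrt{8d}\le7\sqrt d$ positions in expectation. Summing over the initial positions, we see that a copy entered at its source meets $Z_x$ with probability at most
$$\frac{2|E|}d\cdot\frac{7\sqrt d}{n_0}+2q=16q .$$
In the copy in which the chain starts, it can meet both sets only during long stays. So for the sequence $T^{w/3},T^{2w/3}$ we have $\mathbb P(\sigma_2<\infty)\le32qG+2q\le\frac12$ from every state. Two steps halve the error.

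*Unsatisfiable formulas.* Let $T\in\mathcal G$, and consider one copy. Every ring has a section in which both branches contain a state with a forward step in $T$, since otherwise the continuation graph has a cycle. Mark two such states for each $e$, and call their lanes $\lambda_e$ and $\lambda'_e$. The labels of these lanes satisfy $e$. Let $n_\lambda$ be the number of marked states in lane $\lambda$.

Give each vertex the label of its lane $\lambda$ with probability $n_\lambda/d$, independently. This shows that the average of $n_{\lambda_e}n_{\lambda'_e}$ over $e$ is at most $\gamma d^2$. By convexity,
$$\sum_\lambda\sqrt{n_\lambda}=\sum_e\big(n_{\lambda_e}^{-1/2}+n_{\lambda'_e}^{-1/2}\big)\ge2\sum_e(n_{\lambda_e}n_{\lambda'_e})^{-1/4}\ge\frac{2|E|}{\gamma^{1/4}\sqrt d}.$$

Let each visit to a marked state in lane $\lambda$ score $n_\lambda^{-1/2}$. The expected score from the source is $(2/n_0)\sum_\lambda\sqrt{n_\lambda}\ge4q\gamma^{-1/4}$. To visit a given state $k$ tracks further on, a stay must make exactly $k$ backward steps among a prescribed number $m\ge k$ of steps. This has probability at most $\binom mk2^{-m}\le(k+1)^{-1/2}$. The marked states of a lane lie on different tracks, so a stay scores at most 2 in expectation. Hence the expected score from any state is at most 6.

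It follows that a marked state is met with probability at least $\frac23q\gamma^{-1/4}$. The next transition then lies in $T$ with probability at least $\frac14$. So each copy produces a stop with probability at least $q\gamma^{-1/4}/6$, whichever set is in force when it is entered.

From the first source, the number of stops up to absorption thus dominates a binomial variable with mean $\mu\ge\gamma^{-1/4}/1536$. For $\mu\ge16$ it is at least $\mu/2$ with probability at least $\frac34$, by Chebyshev's inequality. The mean absorption time is at most $2N$. Hence $\mathbb E\beta^{\sigma_k}\ge\frac34-\frac18$ for all $k\le\mu/2$, and more than $\mu/2$ steps are needed.

Finally take $t=\lceil(\log n)^{2/\varepsilon}\rceil$. Then $N=n^{O(t)}$ is quasi-polynomial, $\mu\ge2^{ct/4}/1536$, and $(\log N)^{1-\varepsilon}=o(t)$. So the length of the sequence found decides satisfiability. □

## 8. A single stopping set yields the square root

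In [15] the stopping time is the same in every step. We now determine how much this restriction can cost. In this section there is one action, and the transition matrix $P$ is irreducible with stationary distribution $\omega$. Put
$$\varphi(T):=\sum_{(i,j)\in T}\omega(i)P(i,j),\qquad\varphi:=\min_{T\in\mathcal T}\varphi(T),$$
and assume $\varphi>0$. With a fixed $T$ we have $\sigma_k/k\to1/\varphi(T)$. So $1/\varphi$ is the best long-run speed-up over the standard step that one set can give. For sequences the corresponding quantity is
$$L:=\limsup_{K\to\infty}\ \sup\ \mathbb E\sigma_K/K,$$
the supremum being over initial states and $T_1,\dots,T_K\in\mathcal T$.

Fix such a sequence. Let $x_l(i)$ be the expected number of visits to $i$ at times $\sigma_{l-1}\le n<\sigma_l$, and let $\mu_l$ be the law of $X_{\sigma_l}$. Then
$$x_l-x_lP=\mu_{l-1}-\mu_l,\qquad\sum_{(i,j)\in T_l}x_l(i)P(i,j)=1.\tag{8.1}$$
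The vector $x:=\sum_lx_l$ has total mass $t:=\mathbb E\sigma_K\ge K$, and $\|x-xP\|_1\le2$. So $x/t\to\omega$ as $K\to\infty$, uniformly in the sequence. For large $K$ we may therefore define probability distributions $y_i$ on the integers by $y_i(l):=x_l(i)/x(i)$, $1\le l\le K$.

**Lemma 8.1.** $\sum_{i,j}x(i)P(i,j)\,\|y_i-y_j\|_1\le18\sqrt{Kt}$.

**Proof.** Let $c(m):=2^{-|m|}/3$ and $u_i(k):=\sum_lc(k-l)y_i(l)$. Then $u_i$ is a probability distribution whose consecutive values differ by a factor of at most 2. Moreover
$$y_i(k)=5u_i(k)-2u_i(k-1)-2u_i(k+1).\tag{8.2}$$
Put $F_l(i):=\sum_kc(k-l)\log u_i(k)\le0$. We have $|F_{l+1}-F_l|\le\log2$. From $u_i(K)\ge2^{1-K}/3$ and $\sum_m|m|c(m)=\frac43$ we get $-F_K\le\log3+(K+\frac13)\log2$. Using (8.1) and summation by parts, for $K\ge2$,
$$\begin{aligned}\sum_{i,j}x(i)P(i,j)\sum_ku_i(k)\log\frac{u_i(k)}{u_j(k)}&=\sum_{l=1}^K(\mu_{l-1}-\mu_l)F_l\\&=\mu_0F_1+\sum_{l=1}^{K-1}\mu_l(F_{l+1}-F_l)-\mu_KF_K\ \le\ 2K .\end{aligned}$$
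The inequalities of Pinsker and Cauchy-Schwarz give $\sum x(i)P(i,j)\|u_i-u_j\|_1\le2\sqrt{Kt}$. By (8.2), $\|y_i-y_j\|_1\le9\|u_i-u_j\|_1$. □

**Theorem 8.2.** For every irreducible chain and every class closed under gluing, with $\varphi>0$, we have $L\le361/\varphi^2$. For the class $\mathcal G$ there are chains with arbitrarily large $L$ and $L\ge1/(20\varphi^2)$.

**Proof.** The rounding of Kleinberg and Tardos [10] provides random labels $l(i)$, $i\in S$, such that $l(i)$ has law $y_i$ and $\mathbb P(l(i)\ne l(j))\le\|y_i-y_j\|_1$. Glue, using $T_l$ on the states with label $l$. A pair $(i,j)$ lies in the resulting set $T$ only if $l(i)\ne l(j)$ or $(i,j)\in T_{l(i)}$. By lemma 8.1 and (8.1),
$$\mathbb E\sum_{(i,j)\in T}x(i)P(i,j)\le18\sqrt{Kt}+K\le19\sqrt{Kt}.$$
Dividing by $t$ gives $\varphi-o(1)\le19\sqrt{K/t}$, which proves the first statement.

For the second, let $m\ge4$ be even. Take the walk on $\mathbb Z_m\times\mathbb Z_{m^2}$ with steps $(1,0)$ and $(0,1)$, each with probability $\frac12$. Every row is a cycle of length $m$, so $\varphi\ge1/(2m)$. The difference $Y$ of the two coordinates, taken modulo $m$, is a simple random walk.

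For $c=0$ and $c=m/2$, let $T^c$ consist of the transitions into $\{Y=c\}$, the *wraps* of the second coordinate from $m^2-1$ to $0$, and the pairs of probability zero. A cycle without a wrap is a row, and so meets $\{Y=c\}$. Hence $T^c\in\mathcal G$.

Use the two sets alternately. Apart from the first, every step that neither begins nor ends with a wrap takes $Y$ from $0$ to $m/2$ or back. Such passages have long-run frequency $4/m^2$, and wraps have frequency $1/(2m^2)$. So stops have frequency at most $5/m^2$, and Fatou's lemma gives $L\ge m^2/5\ge1/(20\varphi^2)$. □

**Corollary 8.3.** For infinitely many $N$ there are a chain and a discount factor such that, both in $\mathcal G$ and in $\mathcal B_b$ with $b=\lfloor\sqrt N\rfloor$, every sequence of stopping sets has $\mathbb E\sum_k\beta^{\sigma_k}=\Omega(\kappa\log N)$ from every initial state. So the order of the bound in theorem 5.2 is best possible.

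**Proof.** By [12] there are 6-regular graphs, of arbitrarily large even order $N$, with second eigenvalue at most $2\sqrt5$ and girth $\Omega(\log N)$. Orient the edges along an Euler tour, and let the chain follow a uniformly chosen outgoing arc. Every arc has stationary frequency $1/(3N)$.

By the eigenvalue bound, at least $\frac32|B|(N-|B|)/N$ edges join a set $B$ to its complement, and half of them leave $B$. Apply this to the blocks, or to the second half of a topological order of the continuation graph. In both classes we get $\varphi\ge\frac1{16}$. By theorem 8.2 there is an absolute constant $c_1$ such that $\mathbb E\sigma_k\le c_1k$ for all $k\ge k_0(N)$ and all sequences. By Jensen's inequality,
$$\mathbb E\sum_k\beta^{\sigma_k}\ge\beta^{c_1k_0}/(1-\beta^{c_1}).$$

On the other hand, for some $m=\Omega(\log N)$ every ball of radius $m$ spans a tree with at most $\sqrt N$ vertices. The local rule that continues on the arcs of the ball around the initial state belongs to both classes. It shows that $\kappa\le1/(1-\beta^m)$. As $\beta\uparrow1$, the ratio of the two bounds tends to $m/c_1$. □

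## 9. Remarks and extensions

(i) Nothing is gained by letting a step end before $\tau_{T(i)}$, according to some rule depending on the history. Since $W$ is excessive, lemma 2.1 holds for such stopping times as well.

(ii) For $\mathcal B_b$ the lower bound of $\kappa/2$ steps is not tied to stopping times. Consider any step that computes the new $v(i)$ from the whole vector $v$, the transition law, and the rewards in a prescribed set $B\ni i$ of at most $b$ states. Suppose that, for all rewards, it maps upper bounds of the optimal value to upper bounds.

Take $r=0$ and an excessive $y\le v$. Let $y_B(j):=\max_\pi\mathbb E_{j,\pi}\beta^\theta y(X_\theta)$, where $\theta\ge0$ is the first time outside $B$. Then $y_B\le y$ is excessive, and it is the optimal value for suitable rewards that vanish on $B$. So the new $v(i)$ is at least $y_B(i)$. The function $\min_By_B$ is again excessive, and it is obtained from $y$ by a local rule. Induction from $v=y=1$ shows that such steps are no faster than local rules. Theorem 7.2 therefore competes with all of them.

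(iii) The proof in [15] that a step improves the policy concerns one step at a time. So finite stopping times may also be varied in the multichain case without losing convergence. Our bound on the number of iterations, however, needs the renewal state. It is only an upper bound: the near-optimality proved here concerns the worst-case contraction of the steps.

(iv) The linear program of lemma 7.1 is larger than the MDP itself. It does not involve the rewards, so its solution can be reused, but we do not claim a saving in time for a single problem.

(v) For strategies that may depend on the stopping sets, theorem 5.1 and corollary 8.3 place the worst-case price of memorylessness between $\log N$ and $\log^2N$. We do not know its exact order.
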